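# Causal Matrix Completion from Many Small Anchors: A Sharp Threshold at Twice the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Synthetic Nearest Neighbors (MSNN) estimates a counterfactual entry of a rank-$r$ model by averaging over $K$ fully observed anchor blocks, and pooling treatment levels can make $K$ much larger. Its error bounds vanish only when every anchor grows, whereas the gain in $K$ is established for anchors of fixed size. We determine what such anchors are worth. If they have fewer than $2r$ rows or fewer than $2r$ columns, no number of them guarantees consistency, for any estimator. With $2r$ rows and $2r$ columns, a determinant-weighted estimator is $\sqrt K$-consistent and asymptotically normal. Once both sides are at least of order $r\log 2r$, we find the minimax error up to constants that do not depend on the rank.

## 1 Introduction

Low-rank models make it possible to estimate individual counterfactuals even when treatment depends on unobserved characteristics. Synthetic Nearest Neighbors (SNN; Agarwal et al., 2023) does this locally. It finds fully observed blocks, called anchors, next to the missing entry, extrapolates from each block, and averages the results.

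Luo and Zhang (2026) study several treatment levels that share their row factors. Their estimator, MSNN, lets the columns of an anchor come from different levels. For anchors of fixed size $a\times c$ under sparse random assignment, they show that this increases the expected number $K$ of anchors by a factor exponential in $ac$. They interpret the increase through an error of order $K^{-1/2}$.

That interpretation needs a guarantee for anchors of fixed size. Their finite-sample bound contains terms, such as $r^{1/2}c^{-1/4}$, that do not decrease with $K$, and their normal approximation assumes $a,c\to\infty$. Each new anchor also brings new unknown factors, so the problem is one of incidental parameters (Neyman and Scott, 1948). Without noise, one $r\times r$ anchor determines the entry. With noise, how large must the anchors be before having many of them suffices?

The answer is exactly $2r\times 2r$, and the lower bound holds well beyond disjoint blocks. It covers *every* assignment in which each item–treatment pair, apart from the target pair, is received by fewer than $2r$ units besides the target unit. Such a panel can have no missing cells, and every set of $2r-1$ donors can form an anchor with arbitrarily many columns. Two different values of the counterfactual still produce exactly the same distribution of the data.

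We make three contributions.

1. We construct such indistinguishable models under the assumptions of MSNN, with binary outcomes and well-conditioned anchors (Theorem 4.3).
2. We show that no equal-weight average of single-anchor estimates removes the bias at any fixed anchor size (Proposition 3.1). Determinant weights remove it at size $2r\times2r$ and give confidence intervals (Theorem 4.5).
3. For larger anchors, with each column used by $\nu$ of them, we prove that the minimax error is of order $\sigma\sqrt{(r/K)(1/a+\nu/c)}$ (Theorem 4.7). This is how far the finite-sample bound of MSNN can be improved.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Preliminaries

There are $m$ units, $n$ items and a finite set $\mathcal L$ of treatment levels. Unit $\ell$ receives level $D_{\ell b}\in\{0\}\cup\mathcal L$ on item $b$. We observe the potential outcome $Y_{\ell b}^{(D_{\ell b})}$ unless $D_{\ell b}=0$. The assignment may depend arbitrarily on the latent factors, so we treat both as fixed.

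**Problem Statement.** Given $(i,j,d)$ with $D_{ij}\ne d$, estimate $\theta=\mathbb E Y_{ij}^{(d)}$.

A *mixed anchor* consists of sets $\mathrm{MAR}\subseteq[m]\setminus\{i\}$ and $\mathrm{MAC}\subseteq[n]\setminus\{j\}$ such that
$$D_{\ell j}=d,\qquad D_{\ell b}=D_{ib}\neq0\qquad(\ell\in \mathrm{MAR},\ b\in \mathrm{MAC}).$$
Its data are the block $S$ on $\mathrm{MAR}\times\mathrm{MAC}$, the outcomes $x$ of its rows on item $j$, and the outcomes $q$ of unit $i$ on its columns. A bar denotes the noise-free value, and $s_r(\cdot)$ denotes the $r$th largest singular value.

We are given $K$ anchors of size $a\times c$, where $a,c\ge r$, with pairwise disjoint row sets. Let $\nu$ be the largest number of anchors that share a column.

**Assumptions.** An *instance* is a choice of factors and noise distributions satisfying the following two conditions.

**Assumption 2.1** (Shared row factors). $Y_{\ell b}^{(d')}=\langle u_\ell,v_b^{(d')}\rangle+\epsilon_{\ell b}^{(d')}$, where $u_\ell,v_b^{(d')}\in\mathbb R^r$ and $|\langle u_\ell,v_b^{(d')}\rangle|\le1$.

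**Assumption 2.2** (Sub-Gaussian noise). The noise variables are independent and centered, and each satisfies $\mathbb Ee^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all $t$.

This is the model of Luo and Zhang after each level is divided by its scale, as their weights prescribe. As in their paper, the noise variances are unknown and may differ between cells. Binary outcomes are a basic example, since their variances depend on the unknown means.

### 2.1 Identification

Both of our estimators rest on one exact moment condition.

**Lemma 2.3.** Let $I$ and $J$ be sets of rows and columns of an anchor. Let $Z\in\mathbb R^{I\times r}$, $W\in\mathbb R^{J\times r}$ and $h\in\mathbb R$ be jointly independent of $(S_{IJ},x_I,q_J)$. Put
$$M=Z^\top S_{IJ}W,\qquad w=h\det M,\qquad p=h\,q_J^\top W\operatorname{adj}(M)Z^\top x_I. \tag{1}$$
Then $\mathbb E[p-\theta w\mid Z,W,h]=0$.

The condition identifies $\theta$ if the expected weights do not cancel across anchors. Preventing this cancellation is what requires a second set of $r$ rows and $r$ columns.

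## 3 From MSNN to Determinant Weights: Combining Small Anchors

### 3.1 MSNN with anchors of fixed size

MSNN outputs $K^{-1}\sum_k\phi(S^{(k)},q^{(k)},x^{(k)})$, where $\phi$ is principal component regression. No choice of $\phi$ makes such an average unbiased.

**Proposition 3.1.** Take an anchor with $\operatorname{rank}\bar S=r$ and target value $\theta_1$, where $0<|\theta_1|\le1/2$. For $s\in[1/2,1]$, multiply its column factors by $s$ and divide $u_i$ by $s$, so that $\theta=\theta_1/s$. If outcomes take values $\pm1$, then every function $\phi$ satisfies
$$\max_{s\in[1/2,1]}|\mathbb E\phi(S,q,x)-\theta|\ge|\theta_1|\,6^{-ac-1}.$$

When the anchors have equal or sufficiently close means, this bias survives averaging for every $K$.

### 3.2 Determinant weights

We compute a pair $(p_k,w_k)$ of the form (1) from each anchor and output
$$\hat\theta=\frac{\sum_kp_k}{\sum_kw_k},$$
or zero if the denominator vanishes. Below, $S_{st}$ is the block of $S$ on rows $I_s$ and columns $J_t$.

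**Algorithm 1** (Small anchors). For each anchor:

1. Fix disjoint row sets $I_1,I_2$ and disjoint column sets $J_1,J_2$, each of size $r$.
2. Set $h=\det S_{12}\det S_{21}\det S_{22}$.
3. Apply (1) with $I=I_1$, $J=J_1$ and $Z,W$ equal to the identity.

These weights can vary exponentially in $r$. For larger anchors we use a cross-ratio of determinants, which equals one when there is no noise.

**Algorithm 2** (Larger anchors, with a threshold $\tau$). For each anchor:

1. Give each row and column an independent uniform label in $\{1,2,3\}$, defining $I_s$ and $J_t$. If a part has fewer than $r$ elements, return $p=w=0$.
2. For $s,t\in\{1,2\}$, let $Z_s$ hold the top $r$ left singular vectors of $S_{s3}$, and let $W_t$ hold the top $r$ right singular vectors of $S_{3t}$. Set $M_{st}=Z_s^\top S_{st}W_t$.
3. If $s_r(M_{12})$ and $s_r(M_{21})$ are both at least $\tau/10$, set $h=\det M_{22}/(\det M_{12}\det M_{21})$. Otherwise set $h=0$.
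4. Apply (1) with $I_1,J_1,Z_1,W_1$.

## 4 Theoretical results

### 4.1 Additional assumptions

We use one conditioning requirement for anchors of fixed size and another for larger ones.

**Assumption 4.1** ($\delta$-nondegenerate anchor). Every $r\times r$ minor of $\bar S$ has absolute value at least $\delta$.

**Assumption 4.2** ($\lambda$-balanced anchor). The $r$ largest singular values of $\bar S$ lie in $[\tau,\tau/\lambda]$, where $\tau^2=\lambda ac/r$.

The second is the spectral condition of SNN, to which the analysis of MSNN is reduced. The first implies the second, with $\lambda$ depending on $(\delta,r,a,c)$.

### 4.2 Impossibility below twice the rank

Call an assignment *thin* if at least one of the following holds:

- **(T1)** Every item–level pair other than $(j,d)$ is received by at most $2r-1$ units other than $i$.
- **(T2)** Every unit other than $i$ receives at most $2r-1$ item–level pairs other than $(j,d)$.

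In particular, a design consisting of disjoint anchors with $\min(a,c)<2r$ is thin.

**Theorem 4.3** (Impossibility). For all $a,c\ge r\ge1$ there is $\delta>0$ with the following property. Let $D$ be any thin assignment, and fix any $K$ anchors of size $a\times c$ in it with $\nu=1$.

(i) There are two finitely supported priors on instances with $\pm1$ outcomes under which the entire observed data have the same law, although $\theta=1/2$ under one and $\theta=1/4$ under the other. In every instance of either prior, any $r$ row factors are linearly independent and all $K$ anchors are $\delta$-nondegenerate. Hence every estimator has error at least $1/8$, with probability at least $1/2$, on one of these instances.

(ii) For every $\sigma\in(0,1]$ and every estimator, there is an instance on which the error is at least $\sigma^2/8$ with probability at least $0.4$. Its noise is symmetric and bounded by $\sigma$, and at least half of its $K$ anchors are $\delta$-nondegenerate.

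**Remark 4.4.** The instances in (i) satisfy Assumptions 2.1, 2.2, 2.4 (with $\mu=r$), 2.5 and 4.1–4.4 of Luo and Zhang, with constants independent of $K,m,n$. Their stated bounds do not vanish for these anchors, so there is no contradiction.

To obtain the panel described in the introduction, give level $d$ on item $j$ to every unit except $i$. On each other item, divide those units among the levels in groups of $2r-1$, and let $i$ join one group. The grouping may change arbitrarily from item to item.

### 4.3 Finite-sample bound and asymptotic normality at the threshold

**Theorem 4.5** (Anchors of size $2r\times2r$ suffice). Let $a,c\ge2r$, and suppose at least half of the anchors are $\delta$-nondegenerate. For a constant $C=C(r,\delta,\sigma)$, Algorithm 1 satisfies
$$\mathbb P(|\hat\theta-\theta|>t)\le\frac{C\nu}{Kt^2}\qquad(0<t\le1).$$
If also $\nu=1$, $K\to\infty$ and $\liminf K^{-1}\sum_k\mathbb E(p_k-\theta w_k)^2>0$, then
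$$\frac{(\hat\theta-\theta)\sum_kw_k}{\big[\sum_k(p_k-\hat\theta w_k)^2\big]^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

Thus many disjoint $a\times c$ anchors guarantee uniformly consistent estimation, for every $\delta>0$, **if and only if $\min(a,c)\ge2r$**.

**Remark 4.6.** The factor two is the cost of unknown variances. For an $r\times r$ anchor, $(\det\bar S)^2$ and $\det\bar S\cdot\bar q^\top\operatorname{adj}(\bar S)\bar x$ have ratio $\theta$ and degree at most two in each entry. If the variances were known, both would have unbiased estimators, and the proof of Theorem 4.5 would apply at size $r\times r$.

### 4.4 Optimal sample efficiency

Define
$$\mathcal R=\sigma\sqrt{\frac rK\Big(\frac1a+\frac\nu c\Big)}.$$

**Theorem 4.7** (Minimax error).

(i) For $\lambda,\eta\in(0,1)$ there is $C_0=C_0(\lambda,\eta)$ such that the following holds for all $r,K\ge1$. If all anchors are $\lambda$-balanced and
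$$\min(a,c)\ge C_0\,r(\sigma^2+\log2r),\tag{2}$$
then Algorithm 2, with $\tau^2=\lambda ac/r$, satisfies $|\hat\theta-\theta|\le C_0\mathcal R$ with probability at least $1-\eta$.

(ii) Let $\lambda\le1/40$ and $\min(a,c)\ge r\max(1,\sigma^2)$. Suppose the column sets are pairwise equal or disjoint, and each is used by $\nu$ anchors. Suppose only anchor rows receive $(j,d)$, and unit $i$ is observed only on anchor columns. Then every estimator has error at least $\mathcal R/12$, with probability at least $1/4$, on some instance with $\lambda$-balanced anchors and $\mathcal N(0,\sigma^2)$ noise.

**Remark 4.8.** Theorem 4.5 of Luo and Zhang contains the terms $r^{1/2}c^{-1/4}$ and $r^{3/2}\|\tilde\beta\|_1\sqrt{\log(ac)/\min(a,c)}$, where $\tilde\beta$ is the vector of synthetic weights. Part (i) removes both. Their anchor-finding routine gives all subgroups the same columns, so $\nu=K$. In that case part (ii) shows that an error of order $\sigma\sqrt{r/c}$ remains, however many subgroups are found.

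## 5 Conclusions and Future work

A count of disjoint mixed anchors yields a $K^{-1/2}$ guarantee precisely when both sides of each anchor are at least twice the rank. Attaining it requires replacing the equal-weight average.

The threshold is a worst-case statement. Our construction uses special factors that depend on the assignment, so smaller anchors may suffice for generic factors or completely random assignment. We also leave open the optimal dependence on $r$ for sides between $2r$ and order $r\log 2r$, and adaptation to unknown $r$ and $\lambda$.

## References

- Agarwal, A., Dahleh, M., Shah, D., and Shen, D. (2023). Causal matrix completion. *COLT*.
- Agarwal, A., Dahleh, M., Shah, D., and Shen, D. (2026). Synthetic nearest neighbors: Extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.
- Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Third Berkeley Symposium*.
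- Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra Appl.* 264.
- Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.
- Cao, S., Liang, P., and Valiant, G. (2023). One-sided matrix completion from two observations per row. *ICML*.
- Dereziński, M. and Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*.
- Kaddoura, Y. (2026). Interactive effects with a fixed number of units: Identification and estimation. arXiv:2612.21985.
- Király, F. J. and Theran, L. (2013). Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.
- Löwner, K. (1934). Über monotone Matrixfunktionen. *Math. Z.* 38.
- Luo, M. and Zhang, Z. (2026). Causal matrix completion under multiple treatments via mixed synthetic nearest neighbors. arXiv:2603.11942.
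- Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika* 29.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Shi, X. et al. (2021). Theory for identification and inference with synthetic controls: A proximal causal inference framework. arXiv:2108.13935.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Yan, Y. and Wainwright, M. J. (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

## A Related Works

For a single square anchor, Theorem 1 of Agarwal et al. (2026) gives error $\tilde O(ra^{-1/2}+r^{1/2}a^{-1/4})$ at constant noise. Yan and Wainwright (2024) obtain the optimal variance for one block, including its constant. Their distributional theorem assumes i.i.d. Gaussian noise and, in our normalization, $\min(a,c)\gtrsim\sigma^2r^2$. Theorem 4.7 does not give the exact constant. It allows unknown unequal variances, nearly linear rank, and any number of anchors with no growth in their size.

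Using a second group of variables as instruments is classical in factor analysis (Anderson and Rubin, 1956; Madansky, 1964). The idea also underlies proximal synthetic controls (Shi et al., 2021) and the fixed-$N$ identification results of Kaddoura (2026). These works observe the same variables repeatedly, while our anchors may be bounded in both directions. The closest precedent for our threshold is the Anderson–Rubin identification condition, which needs $2r+1$ variables. Fewer suffice for generic loadings at large rank (Bekker and ten Berge, 1997). Theorem 4.3 gives a single ambiguity that is compatible with arbitrarily many overlapping groups and with the full law of bounded outcomes. In contrast, two observations per sample suffice to learn a subspace under uniform sampling (Cao et al., 2023).

Several ingredients come from elsewhere. Király and Theran (2013) use the polynomial relations of low-rank matrices for entrywise estimation. Dereziński and Mahoney (2019) use determinant weights to remove inversion bias. Moment conditions free of incidental parameters are the subject of Bonhomme (2012). Lemma B.1 was suggested by Löwner's (1934) matrices of divided differences, whose off-diagonal entries depend only on function values.

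## B Proofs

### B.1 Proof of Identification and of the Averaging Bound

*Proof of Lemma 2.3.* We have $p-\theta w=-h\det B$, where
$$B=\begin{pmatrix}M&Z^\top x_I\\ q_J^\top W&\theta\end{pmatrix}.\tag{3}$$
Each noise variable enters $B$ through a matrix of rank at most one, so $\det B$ is affine in each of them. By independence, its conditional mean is $\det\bar B$. This is zero, because $\bar B$ has order $r+1$ and rank at most $r$. ∎

*Proof of Proposition 3.1.* The means are $(s\bar S,\bar q,\bar x)$, so $f(s)=\mathbb E\phi$ is a polynomial of degree at most $ac$. The polynomial $1-sf(s)/\theta_1$ equals one at zero. By the extremal property of the Chebyshev polynomials, its maximum modulus on $[1/2,1]$ is at least $1/T_{ac+1}(3)\ge6^{-ac-1}$. Multiplying by $|\theta_1|/s$ gives the claim. ∎

### B.2 Proof of Impossibility

Regard each item–level pair as a column of one large matrix, and call $(j,d)$ the target column. We first treat (T1). Here $C_r$ denotes constants depending only on $r$.

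**The row factors.** Fix $\Delta\in(0,1/4]$, and put $\theta=1/2$ and $\theta'=1/2-\Delta$. Give the units $\ell\ne i$ distinct numbers $t_\ell\in[-1,0]$, separated by at least $1/(2a)$ within each of the $K$ anchors. Define
$$\alpha_0=\alpha_0'=2,\qquad\alpha_p=2+p,\quad\alpha_p'=2+p+\Delta\quad(1\le p<r).$$
Index coordinates by $0,\dots,r-1$. The two models have row factors
$$u_\ell=\Big(\frac1{\alpha_p-t_\ell}\Big)_p,\quad u_i=\theta e_0\qquad\text{and}\qquad u'_\ell=\Big(\frac1{\alpha'_p-t_\ell}\Big)_p,\quad u_i'=\theta'e_0.$$
In both models the target column has factor $e_0$. Its means therefore agree at every $\ell\neq i$, and at $i$ they are $\theta$ and $\theta'$.

By Cauchy's determinant formula, any $r$ row factors of either model are linearly independent. For $r$ rows of one anchor, the absolute determinant is bounded below in terms of $r$ and $a$ alone.

**Lemma B.1.** Let $N\subseteq[m]\setminus\{i\}$ with $|N|\le2r-1$. Let $U$ and $U'$ hold the row factors of $N\cup\{i\}$ in the two models. There are diagonal matrices $G,G'$, with diagonal entries in $[1/C_r,C_r]$, such that
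$$\Psi=U'G'U'^\top-UGU^\top$$
is diagonal and $\|\Psi\|\le C_r\Delta$.

*Proof.* Define
$$\pi(z)=\prod_{\ell\in N}(z-t_\ell),\qquad\omega(z)=(z-2)\prod_{p=1}^{r-1}(z-\alpha_p)(z-\alpha_p').$$
Let $\rho(\alpha)$ be the residue of $\Delta\,\pi/\omega$ at a root $\alpha$ of $\omega$. The polynomial $\pi$ is positive at these roots, so the residues alternate in sign. They are positive at $2$ and at $\alpha_p'$, and negative at $\alpha_p$, for $p\ge1$. Take the diagonal entries
$$g_0=\frac{\rho(2)\theta'}\Delta,\qquad g'_0=\frac{\rho(2)\theta}\Delta,\qquad g_p=-\rho(\alpha_p),\quad g_p'=\rho(\alpha'_p)\quad(p\ge1).$$
The factor $\Delta$ cancels in each of them, and the remaining distances between roots are at least $3/4$. So all entries lie in $[1/C_r,C_r]$.

Since $g_0'-g_0=\rho(2)$, for $\ell,\ell'\in N$ we have
$$\Psi_{\ell\ell'}=\sum_{\omega(\alpha)=0}\operatorname*{Res}_{z=\alpha}\frac{\Delta\,\pi(z)}{\omega(z)(z-t_\ell)(z-t_{\ell'})}.$$
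As $\deg\pi\le2r-1=\deg\omega$, this rational function is $O(z^{-2})$ at infinity, so its residues sum to zero. If $\ell\ne\ell'$, it has no other poles, and $\Psi_{\ell\ell'}=0$. If $\ell=\ell'$, it has one further simple pole, at $t_\ell$, whose residue has modulus at most $\Delta$.

Finally, $\theta g_0=\theta'g_0'$ gives $\Psi_{i\ell}=0$, and $|\Psi_{ii}|=\theta\theta'\rho(2)\le C_r\Delta$. ∎

For each non-target column, apply the lemma to the set $N$ of units other than $i$ observed in it. Its factors in the two models will be
$$v=\kappa G^{1/2}z,\qquad v'=\kappa G'^{1/2}z,$$
where $z$ is a bounded random vector, independent across columns. We take $\kappa=\kappa(r)$ small enough that all means lie in $[-1/2,1/2]$.

We also need an anti-concentration bound. Let $z_1,\dots,z_r$ be independent, orthogonally invariant and almost surely nonzero, and let $G_1,\dots,G_r\succeq I/C_r$. Writing a determinant as a product of successive distances gives
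$$|\det(G_1^{1/2}z_1,\dots,G_r^{1/2}z_r)|\ge C_r^{-r/2}\prod_{s=1}^r|\langle z_s,n_s\rangle|,\tag{4}$$
where $n_s$ is a unit vector determined by $z_1,\dots,z_{s-1}$. The law of the right side does not depend on the $G_s$ and has no atom at zero.

**Proof of (i).** Let $y\in\mathbb R^r$ have independent coordinates distributed according to the $2r$-point Gauss–Hermite rule for $\mathcal N(0,1)$. Then $y$ has finite support, is never zero, and has the standard Gaussian moments up to total degree $2r$. In each column take $z=Oy$, where $O$ is an orthogonal matrix fixed below. Outcomes are independent signs with the prescribed means.

Consider one non-target column and a set $T\subseteq N\cup\{i\}$. Since $|T|\le2r$, Wick's formula gives
$$\mathbb E\prod_{\ell\in T}Y_\ell=\mathbb E\prod_{\ell\in T}\langle u_\ell,v\rangle=\kappa^{|T|}\sum_{\text{pairings of }T}\ \prod_{\{\ell,\ell'\}}(UGU^\top)_{\ell\ell'}.$$
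Only off-diagonal entries occur, so by Lemma B.1 these moments agree in the two models. They determine the law of a sign vector. The columns are independent, and the observed part of the target column has the same law in both models. Hence the full data have the same law.

It remains to choose the matrices $O$. Draw them independently from Haar measure. Within one anchor, the number of choices of a model, $r$ columns and their support points is bounded in terms of $r$ and $c$. By (4) and a union bound, with probability at least $1/2$ all the corresponding absolute determinants exceed a positive constant depending only on $(r,c)$. The anchors have disjoint columns, so we may condition on this event separately for each anchor and then fix an outcome.

Every $r\times r$ minor of $\bar S$ is the product of a row determinant and a column determinant. This gives a valid $\delta=\delta(r,a,c)$. Almost every choice of the matrices also makes any $r$ column factors, including $e_0$, linearly independent throughout both supports. We fix such a choice.

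Take $\Delta=1/4$. No estimate is within distance less than $1/8$ of both target values, which proves (i).

**Proof of (ii).** Take $\Delta=\sigma^2/4$. In each non-target column, let $\Psi_+$ and $\Psi_-$ be the positive and negative parts of $\Psi$. Draw $(z,y)$ uniformly from the unit sphere of $\mathbb R^r\times\mathbb R^{N\cup\{i\}}$. Use the outcome vectors
$$\kappa\big(UG^{1/2}z+\Psi_+^{1/2}y\big)\qquad\text{and}\qquad\kappa\big(U'G'^{1/2}z+\Psi_-^{1/2}y\big).$$
They have the same law by orthogonal invariance, because $UGU^\top+\Psi_+=U'G'U'^\top+\Psi_-$. All other noise is zero.

Regard $z$ and the magnitudes $|y_\ell|$ as parameters drawn by the prior. Given them, the signs of the $y_\ell$ are independent and uniform. The noise is therefore independent and symmetric, and it is bounded by $\sigma$ for small enough $\kappa(r)$.

By (4), after decreasing $\delta$, each anchor is $\delta$-nondegenerate with probability at least $0.99$. By Markov's inequality, at least half of them are, with probability at least $0.98$. Under one of the priors, the error is at least $\Delta/2$ with probability at least $1/2$. Discarding the exceptional instances proves (ii).

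**The case (T2).** Transpose the large matrix. The construction used only the observation pattern and the disjointness of the anchors, so it applies unchanged. The row factors are now the vectors that were column factors above, and in (i) we arranged for any $r$ of those to be linearly independent. ∎

### B.3 Proof of Finite-sample Bound and Asymptotic Normality

*Proof of Theorem 4.5.* Put $\psi_k=p_k-\theta w_k$, so that
$$\hat\theta-\theta=\sum_k\psi_k\Big/\sum_kw_k.\tag{5}$$
By Lemma 2.3, $\mathbb E\psi_k=0$. The four blocks $S_{st}$ are independent, and $\bar S_{st}=U_sV_t^\top$ with square factors. Therefore
$$\mathbb Ew_k=\prod_{s,t}\det\bar S_{st}=(\det\bar S_{11}\det\bar S_{22})^2\ge0,$$
and $\sum_k\mathbb Ew_k\ge K\delta^4/2$.

The fourth moments of $w_k$ and $\psi_k$ are bounded in terms of $(r,\sigma)$. The $w_k$ are independent, so $\sum_kw_k\ge K\delta^4/4$ except with probability $C/K$. Two variables $\psi_k,\psi_{k'}$ are independent unless their sets $J_1$ meet. For each $k$ this happens for at most $r\nu$ indices $k'$. Thus $\mathbb E(\sum_k\psi_k)^2\le CK\nu$, and Chebyshev's inequality gives the first claim.

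If $\nu=1$, the $\psi_k$ are independent. Lyapunov's theorem and the weak law of large numbers give $\sum_k\psi_k/(\sum_k\psi_k^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$. Replacing $\theta$ by $\hat\theta$ changes the denominator by at most $|\hat\theta-\theta|(\sum_kw_k^2)^{1/2}=O_p(1)$. This is negligible, since the denominator is of order $\sqrt K$. ∎

### B.4 Proof of Optimal Sample Efficiency

Let $E$ be a noise matrix satisfying Assumption 2.2, and let $E_t$ be $E$ with all rows after the $t$th set to zero. If $Z$ and $W$ are fixed matrices with $n_1$ and $n_2$ orthonormal columns, then
$$\mathbb P\Big(\max_t\|Z^\top E_tW\|\ge y\Big)\le2\cdot9^{n_1+n_2}e^{-y^2/(8\sigma^2)}.\tag{6}$$
This follows by applying Doob's exponential maximal inequality to each pair of vectors in $1/4$-nets of the two unit spheres.

We need two lemmas on determinants. Write $\mathrm{esp}_l$ for the $l$th elementary symmetric polynomial.

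**Lemma B.2.** Let $X=\bar X+Z^\top EW$ be square of order $N$, and let $s_1,\dots,s_N$ be the singular values of $\bar X$. Then $\mathbb E\det X=\det\bar X$, and
$$\mathbb E(\det X)^2\le\sum_{l=0}^Nl!\,\sigma^{2l}\,\mathrm{esp}_{N-l}(s_1^2,\dots,s_N^2).$$

*Proof.* As in Lemma 2.3, $\det X$ is affine in each entry of $E$, which gives its mean. Distinct monomials in these entries are orthogonal. The second moment therefore depends only on the variances and is nondecreasing in each of them.

So we may take $E$, and hence $Z^\top EW$, to have i.i.d. $\mathcal N(0,\sigma^2)$ entries. Expand $\det X$ in the entries of $Z^\top EW$. Each minor of $\bar X$ of order $N-l$ is, up to sign, the coefficient of $l!$ monomials of degree $l$. By Cauchy–Binet, the squares of these minors sum to $\mathrm{esp}_{N-l}(s_1^2,\dots,s_N^2)$. ∎

**Lemma B.3.** Let $M=\bar M+Z^\top EW$ be $r\times r$, and suppose the singular values of $\bar M$ lie in $[\tau/\kappa,\kappa\tau]$. If $r\sigma^2/\tau^2$ is small enough in terms of $\kappa$ alone, then
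$$\mathbb E\Big[\Big(\frac{\det\bar M}{\det M}\Big)^2\mathbf 1\{s_r(M)\ge\tau/10\}\Big]\le3.$$

*Proof.* Put $X_t=\bar M^{-1}Z^\top E_tW$ and $\mathcal G=\{\max_t\|X_t\|\le1/8\}$. The integrand is at most $(10\kappa)^{2r}$. By (6), the contribution of $\mathcal G^c$ is at most
$$2(8100\kappa^2)^re^{-\tau^2/(512\kappa^2\sigma^2)}\le1.$$

Write $X_t-X_{t-1}=y_t\xi_t^\top$, where $y_t=\bar M^{-1}Z^\top e_t$ and $\xi_t=W^\top E^\top e_t$. Define $\zeta_t=\xi_t^\top(I+X_{t-1})^{-1}y_t$ if $\|X_{t-1}\|\le1/8$, and $\zeta_t=0$ otherwise. Given the earlier rows, $\zeta_t$ has mean zero and variance at most $2\sigma^2\|y_t\|^2$. Moreover, $\sum_t\|y_t\|^2\le r\kappa^2/\tau^2$.

On $\mathcal G$ we have $\det M/\det\bar M=\prod_t(1+\zeta_t)$. There we also have $\|y_t\|\|\xi_t\|\le1/4$, so $|\zeta_t|\le1/2$. For such values,
$$(1+\zeta)^{-2}\le1-2\zeta+48\zeta^2,$$
and the right side is positive for all real $\zeta$. Successive conditioning bounds the contribution of $\mathcal G$ by
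$$\mathbb E\prod_t(1-2\zeta_t+48\zeta_t^2)\le e^{96r\kappa^2\sigma^2/\tau^2}\le2.\qquad∎$$

*Proof of Theorem 4.7(i).* Constants $C$ depend only on $\lambda$. A term $o(1)$ tends to zero as $C_0\to\infty$, uniformly in all parameters except $\lambda$. For large $C_0$, condition (2) gives
$$\frac{\tau^2}{\sigma^2}\ge\lambda C_0\max(a,c),\qquad\gamma:=\frac{r\sigma^2}{\tau^2}\le\frac r{\max(a,c)},\qquad\frac r{\min(a,c)}=o(1).$$

Fix an anchor, with thin singular value decomposition $\bar S=P\Lambda Q^\top$. Let $P_s$ and $Q_t$ be the rows of $P$ and $Q$ in $I_s$ and $J_t$. Let $\mathcal F$ be generated by the labels and the blocks $S_{s3},S_{3t}$. Given $\mathcal F$, the matrices $M_{12},M_{21},M_{22}$ and the matrix $B$ in (3) are independent. Also,
$$\bar M_{st}=F_s\Lambda H_t^\top,\qquad F_s=Z_s^\top P_s,\quad H_t=W_t^\top Q_t,$$
where $\|F_s\|,\|H_t\|\le1$. Recall that $\psi=p-\theta w=-h\det B$ has conditional mean zero. Expectations in Steps 1 and 2 are conditional on $\mathcal F$. Splits rejected by the algorithm contribute zero.

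**Step 1: strong instruments.** Suppose $s_r(\bar M_{12}),s_r(\bar M_{21})\ge\tau/20$. Then every $F_s$ and $H_t$ has least singular value at least $\lambda/20$. All four $\bar M_{st}$ thus have singular values in $[\tau/C,C\tau]$.

Put $\chi_{st}=\det M_{st}/\det\bar M_{st}$. Lemma B.2 and the inequality $l!\,\mathrm{esp}_l(y)\le(\sum_ky_k)^l$ for nonnegative $y$ give
$$\mathbb E\chi_{st}=1,\qquad\mathbb E\chi_{st}^2\le(1-C\gamma)^{-1}=1+o(1).\tag{7}$$
We have $\det\bar M_{11}\det\bar M_{22}=\det\bar M_{12}\det\bar M_{21}$. So, when the test in Algorithm 2 passes,
$$h\det\bar M_{11}=\frac{\chi_{22}}{\chi_{12}\chi_{21}},\qquad w=\frac{\chi_{11}\chi_{22}}{\chi_{12}\chi_{21}}.\tag{8}$$
Lemma B.3 and independence give $\mathbb E(h\det\bar M_{11})^2\le C$ and $\mathbb Ew^2\le C$.

Since $\bar B$ has rank $r$,
$$\bar B=\begin{pmatrix}I\\ \beta_1^\top\end{pmatrix}\bar M_{11}\begin{pmatrix}I&\beta_2\end{pmatrix},\qquad\beta_1=\bar M_{11}^{-\top}W_1^\top\bar q_{J_1},\quad\beta_2=\bar M_{11}^{-1}Z_1^\top\bar x_{I_1}.$$
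Bounded means give $\|\beta_1\|^2\le Cr/a$ and $\|\beta_2\|^2\le Cr/c$. The nonzero singular values of $\bar B$ are at least $\tau/C$. The product of their squares is $(\det\bar M_{11})^2(1+\|\beta_1\|^2)(1+\|\beta_2\|^2)$.

Add an independent $\mathcal N(0,\sigma^2)$ variable to the corner of $B$ and apply Lemma B.2. The term $l=0$ vanishes, and we obtain
$$\mathbb E(\det B)^2+\sigma^2\mathbb E(\det M_{11})^2\le\sigma^2(\det\bar M_{11})^2(1+\|\beta_1\|^2)(1+\|\beta_2\|^2)\sum_{l\ge0}(l+1)(C\gamma)^l.$$
Because $\mathbb E(\det M_{11})^2\ge(\det\bar M_{11})^2$, the leading term cancels. Multiplying by $\mathbb Eh^2$ gives
$$\mathbb E\psi^2\le C\sigma^2r(1/a+1/c).\tag{9}$$

Finally, let $g=hW_1\operatorname{adj}(M_{11})Z_1^\top x_{I_1}$ be the coefficient of $q_{J_1}$ in $\psi$. The entries of the adjugate are affine in each noise variable, so $\mathbb Eg=(\mathbb Eh)W_1\operatorname{adj}(\bar M_{11})Z_1^\top\bar x_{I_1}$. This equals $(\mathbb Ew)W_1\beta_2$, and hence
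$$\|\mathbb Eg\|^2\le Cr/c.\tag{10}$$

**Step 2: weak instruments.** Otherwise, passing the test requires $M_{12}$ or $M_{21}$ to differ from its mean by at least $\tau/20$ in norm. All $\bar M_{st}$ and $\bar B$ have norm at most $C\tau$ and rank at most $r$. Lemma B.2 gives
$$\mathbb E(\det M_{st})^2\le(C\tau)^{2r},\qquad\mathbb E(\det B)^2\le\sigma^2(C\tau)^{2r}.$$
Also $\|\operatorname{adj}\bar M_{11}\|\,\|\bar x\|\le(C\tau)^r$. By the test and (6),
$$\mathbb Eh^2\le C^r\tau^{-2r}e^{-\tau^2/(3200\sigma^2)}.$$
Each of $\mathbb Ew^2$, $\sigma^{-2}\mathbb E\psi^2$ and $\|\mathbb Eg\|^2$ is therefore at most
$$C^re^{-\tau^2/(3200\sigma^2)}\le1/\max(a,c).$$
Consequently (9), (10) and $\mathbb Ew^2\le C$ all hold unconditionally.

**Step 3: the weight is close to one.** Each row of $P$ has squared norm at most $c/\tau^2=r/(\lambda a)$. Each row of $Q$ has squared norm at most $r/(\lambda c)$.

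We use the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$, with expectation $\mu I$, dominates $\mu I/2$ except with probability $re^{-\mu/(8R)}$. Applying it with $\mu=1/3$, and applying (6), shows that with probability $1-o(1)$,
$$P_s^\top P_s\succeq I/6,\quad Q_t^\top Q_t\succeq I/6\quad(s,t\le3),\qquad\|S-\bar S\|\le\tau/21.$$

On this event no part has fewer than $r$ elements. The best rank-$r$ approximation property gives $\|(I-Z_sZ_s^\top)\bar S_{s3}\|\le2\tau/21$. Since $\bar S_{s3}=P_s\Lambda Q_3^\top$, it follows that $\|(I-Z_sZ_s^\top)P_s\|^2\le24/441<1/18$. Thus $F_s^\top F_s\succeq I/9$, and likewise $H_t^\top H_t\succeq I/9$. In particular, $s_r(\bar M_{st})\ge\tau/9$.

Conditional on any $\mathcal F$ for which this last inequality holds, (6) shows that the test passes with probability $1-o(1)$. Equations (7) and (8) then give $w\to1$ in probability. Together with $\mathbb Ew^2\le C$, this yields $\mathbb E|w-1|=o(1)$.

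**Step 4: combining anchors.** By Markov's inequality, $\sum_kw_k\ge K/2$ with probability $1-o(1)$.

Write $\psi_k=\psi_k^0+\langle g_k,\epsilon_i\rangle$, where $\epsilon_i$ is the observed noise in row $i$ and $g_k$ is extended by zeros. The pairs $(\psi_k^0,g_k)$ are independent of one another and of $\epsilon_i$, and $\mathbb E\psi_k^0=0$. Each coordinate lies in the support of at most $\nu$ vectors $\mathbb Eg_k$. By (9) and (10),
$$\mathbb E\Big(\sum_k\psi_k\Big)^2\le\sum_k\mathbb E\psi_k^2+\sigma^2\Big\|\sum_k\mathbb Eg_k\Big\|^2\le C\sigma^2Kr\Big(\frac1a+\frac\nu c\Big).$$
Chebyshev's inequality and (5) complete the proof for sufficiently large $C_0$. ∎

*Proof of Theorem 4.7(ii).* Let $H$ be the $r\times r$ matrix with entries $H_{st}=\cos(2\pi st/r-\pi/4)$. Its entries are bounded by one, and $H^\top H=(r/2)I$.

Divide the rows of each anchor, and each distinct column set, as evenly as possible into $r$ types. Give a row of type $s$ the factor $e_s$, and a column of type $t$ the factor $He_t/2$. The nonzero squared singular values of every anchor then lie between $ac/(32r)$ and $ac/(2r)$.

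Put $u_i=e_1/2$, set the remaining non-target factors to zero, and compare
$$v_j^{(d)}=0\qquad\text{with}\qquad v_j^{(d)}=\Delta e_1,\quad\Delta=\tfrac12\sigma\sqrt{r/(Ka)}\le\tfrac12.$$
The target values differ by $\Delta/2$. At most $2Ka/r$ observed means change, each by $\Delta$, so the Kullback–Leibler divergence is at most $1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$. Under one of the two instances, every estimator therefore errs by at least $\frac18\sigma\sqrt{r/(Ka)}$ with probability at least $1/4$.

Exchanging rows and columns, and perturbing $u_i$, gives the bound $\frac18\sigma\sqrt{r\nu/(Kc)}$. The larger of the two bounds exceeds $\mathcal R/12$. There is slack in each required inequality, so a small perturbation can also make any $r$ row factors linearly independent. ∎
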